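# Limit Shapes of the Curvature Integral and a Torelli Theorem for Generic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kakihara, Ohara and Tsuchiya identify the graph of the iteration count of a predictor-corrector algorithm against the duality gap, in the limit of narrow neighborhoods, with a curvature integral. We ask which graphs occur, and what a graph reveals about the problem.

First, we fix a bounded range of the logarithmic gap, divide the integral by $\sqrt n$, and let the number $n$ of variables grow. The possible limits are exactly the nondecreasing $\kappa^*$-Lipschitz functions starting at zero. Here $\kappa^*\in(3/8,1/2]$ is a universal constant, given by a variational formula.

Second, we consider linear programs with generic right-hand side and cost, and with an arbitrary indecomposable matrix of rank and corank at least two. Such a program is determined, up to permutation, scaling and duality, by its complex central curve viewed merely as a covering of the parameter line. Consequently, two programs of this class are equivalent if their primal, dual or primal-dual curvatures agree on an interval.

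**Key words:** interior-point methods, curvature integral, information geometry, central curve, inverse problem

## 1 Introduction

### 1.1 Setting and background

Let $A\in\mathbf R^{m\times n}$ have rank $m$. We consider the linear program

$$\mathcal L:\quad \min\ c^{\mathsf T}x\quad\text{s.t. } Ax=b,\ x\ge0,$$

and the equations

$$Ax=b,\qquad s\in c+\operatorname{Im}A^{\mathsf T},\qquad x\circ s=\mu\mathbf 1.\tag{1}$$

Products, quotients and logarithms of vectors are taken componentwise. We call $\mathcal L$ *strictly feasible* if it and its dual have interior feasible points. The positive solutions of (1) then form the central trajectory. We write $t=1/\mu=e^\tau$ and $u=\mu x'/x$, where $x'=dx/d\mu$.

Kakihara, Ohara and Tsuchiya [7] attach three curvatures to the trajectory: the embedding curvatures $H^*_{\mathcal P}$ and $H_{\mathcal D}$ in its direction, and the primal-dual curvature $h_{PD}$. By their Lemma 3.4, Proposition 4.2 and Theorem 4.3,

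$$K_P:=\tfrac{t^4}{4}\|H^*_{\mathcal P}\|^2=\tfrac14\|\mu^2s''/s\|_2^2,\qquad K_D:=\tfrac{t^4}{4}\|H_{\mathcal D}\|^2=\tfrac14\|\mu^2x''/x\|_2^2,$$

$$K_{PD}:=t^4h_{PD}^2=\|u\circ(\mathbf 1-u)\|_2^2=K_P+K_D .$$

The curvature integral of Sonnevend, Stoer and Zhao [11] is

$$I_{PD}(t_1,t_2)=\int_{\log t_1}^{\log t_2}K_{PD}^{1/4}\,d\tau .$$

It is the limit, as the neighborhood opening $\beta$ tends to zero, of $\sqrt\beta$ times the iteration count of the Mizuno–Todd–Ye predictor-corrector (MTY-PC) algorithm [8].

We call $\tau\mapsto I_{PD}(1,e^\tau)$ the *profile* of $\mathcal L$. In the experiments of [7], the rescaled iteration counts of each Netlib instance collapse onto one such curve. This suggests an inverse problem: *which curves are profiles, and does the profile determine the program?*

### 1.2 Earlier work on the curvature and the central curve

Proposition 3.5 of [7] bounds the slope of a profile by $O(\sqrt n)$. In the other direction, [11] shows that the exponent cannot be lowered below $1/3$. Mut and Terlaky [9] force a variant of the MTY-PC algorithm to spend $n^{1/2-\varepsilon}$ iterations on a constant reduction of $\mu$. Allamigeon, Benchimol, Gaubert and Joswig [1] obtain exponentially many iterations over a very long range of $\mu$. These results concern the size of the count. The question of its shape has a precedent in the theorem of Greenbaum, Pták and Strakoš on GMRES [5].

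We borrow the device of repeating a constraint from the redundant Klee–Minty constructions [4, 9]. The comparison of length with divergence in Section 2 is in the spirit of Nesterov and Todd [10].

The complex solutions of (1) form the *central curve*, studied by Bayer and Lagarias [2] and by De Loera, Sturmfels and Vinzant [3]. Those works compute invariants of the curve from the program. We go in the opposite direction.

### 1.3 Main Results

In Sections 2 and 3 we define a constant $\kappa^*\in(3/8,1/2]$ through geodesics of the dual connection. For fixed $L>0$, a function $F$ on $[0,L]$ is a uniform limit of profiles divided by $\sqrt n$, as $n\to\infty$, if and only if

$$F(0)=0,\qquad 0\le F(\tau_2)-F(\tau_1)\le\kappa^*(\tau_2-\tau_1)\quad(\tau_1<\tau_2)\tag{2}$$

(Theorem 3.2). In particular, the worst case over programs with $n$ variables is

$$\sup I_{PD}(1,e^L)=(\kappa^*+o(1))\,L\sqrt n .$$

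In Sections 4 and 5 we assume that $A$ is indecomposable, that $2\le m\le n-2$, and that $(b,c)$ is generic. The matrix need not be generic; it may be a network matrix, for example. We prove that the covering of the $\mu$-line by the central curve determines the program (Theorem 5.3).

Within this class, it follows that any one of $K_P,K_D,K_{PD}$, known on an interval, determines the dimensions and the data up to the evident symmetries. So does the sequence of duality gaps of the MTY-PC algorithm with exact centering, for any fixed $\beta\in(0,1)$ (Theorem 5.4).

## 2 Curvature Integral and Geodesic Segments

For a curve of positive vectors, put $\ell_4=\int\|d\log x\|_4$. The number $|u_i(1-u_i)|^{1/2}$ lies between $|u_i|$ and $|1-u_i|$, so it differs from $|u_i|$ by at most one. Hence the primal trajectory satisfies

$$\bigl|I_{PD}(t,e^ht)-\ell_4\bigr|\le n^{1/4}h\tag{3}$$

on the corresponding interval.

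Let $\psi(x)=-\sum\log x_i$. Take two positive points $x^0,x^1$ of an affine subspace $Z\subset\mathbf R^d$, and put $c_0=1/x^0$ and $a=1/x^0-1/x^1$. The *segment* from $x^0$ to $x^1$ in $Z$ is

$$x(\lambda)=\operatorname*{argmin}_{x\in Z}\ (c_0-\lambda a)^{\mathsf T}x+\psi(x),\qquad 0\le\lambda\le1 .$$

In the language of [7], it is a geodesic of the connection induced by $\nabla^*$ on a $\nabla$-autoparallel submanifold. The symmetrized divergence of its endpoints is

$$\Delta=a^{\mathsf T}(x^1-x^0)=\sum_i\Bigl(\frac{x^1_i}{x^0_i}+\frac{x^0_i}{x^1_i}-2\Bigr).$$

Differentiating the optimality condition gives $\|\dot x/x\|_2^2=a^{\mathsf T}\dot x$. By the Cauchy–Schwarz inequality,

$$\ell_4\le\sqrt{\delta\Delta}\quad\text{on any }\lambda\text{-interval of length }\delta .\tag{4}$$

We define

$$\kappa^*=\frac12\limsup_{\Delta\to\infty}\frac{\ell_4}{\sqrt\Delta},$$

where all segments in all dimensions are admitted. By (4), $\kappa^*\le1/2$.

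**Proposition 2.1.** *For fixed $L>0$, we have $I_{PD}(t,e^Lt)\le(\kappa^*+o(1))L\sqrt n$ as $n\to\infty$, uniformly over $t$ and over strictly feasible programs.*

*Proof.* If $b=0$ or $c\in\operatorname{Im}A^{\mathsf T}$, the integral vanishes. Otherwise $c^{\mathsf T}x$ is strictly decreasing in $\tau$.

Consider an interval $[\tau_1,\tau_2]$ of length $h$. Choose $\alpha_0,\alpha_1$ so that $\alpha=\alpha_0+\alpha_1c^{\mathsf T}x$ decreases from $1$ to $e^{-h/2}$ on it, and put $\hat x=x/\alpha$. On the space $H=\{x:Ax\in\mathbf Rb\}$, define the linear form $\chi$ by $Ax=\chi(x)b$. Then $\hat x$ lies in

$$Z=\{x\in H:\ \alpha_0\chi(x)+\alpha_1c^{\mathsf T}x=1\}.$$

As a linear form on $H$, the vector $1/\hat x=\alpha ts$ is a combination of $c$ and $\chi$. Since $\alpha_1\neq0$, it is a multiple of $\chi$ on the direction space of $Z$. This multiple determines $\hat x$, and $\chi(\hat x)=1/\alpha$ is strictly monotone. So the multiple is strictly monotone too, and $\hat x$ traverses a segment in $Z$.

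The orthogonality of $x(\tau_2)-x(\tau_1)$ and $s(\tau_2)-s(\tau_1)$ reads

$$\sum_i\Bigl(e^{h/2}\frac{x_i(\tau_2)}{x_i(\tau_1)}+e^{-h/2}\frac{x_i(\tau_1)}{x_i(\tau_2)}\Bigr)=2n\cosh\frac h2 .$$

Thus the segment has $\Delta=4n\sinh^2(h/4)$. The lengths $\ell_4$ of $x$ and $\hat x$ differ by at most $n^{1/4}h/2$. By (3) and the definition of $\kappa^*$,

$$I_{PD}(e^{\tau_1},e^{\tau_2})\le\bigl(4\kappa^*\sinh(h/4)+o(1)\bigr)\sqrt n .$$

Apply this to $k$ intervals of length $L/k$. Let $n\to\infty$ and then $k\to\infty$. ∎

## 3 Programs with a Prescribed Profile

We turn a segment into a small program with one scalar input. We then let a heavily repeated variable drive many copies of it, one after another.

### 3.1 Cells

The *cell* of a segment has variables $x\in Z$ and $p,q$, all nonnegative. Its cost is $c_0^{\mathsf T}x+p$, and it has the constraint

$$a^{\mathsf T}(x-x^0)+p-q=\zeta ,$$

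where $\zeta\in\mathbf R$ is the input. We also allow the *empty cell*, which has only $p$ and $q$.

For $\rho>0$, minimize $\rho$ times the cost plus $\psi(x,p,q)$, and write the multiplier of the constraint as $\rho\lambda$. Then $x=x(\rho,\lambda)$ minimizes $\rho(c_0-\lambda a)^{\mathsf T}x+\psi(x)$ on $Z$, and

$$p=\frac1{\rho(1-\lambda)},\qquad q=\frac1{\rho\lambda}.$$

The map $x(\rho,\lambda)$ is smooth and positive on $(0,\infty)\times[0,1]$, and $a^{\mathsf T}x(\rho,\lambda)$ is nondecreasing in $\lambda$. So the constraint has a unique solution $\lambda(\rho,\zeta)\in(0,1)$.

Put $V(\rho,\zeta)=\log(x,p,q)$ and $\langle\zeta\rangle=1+|\zeta|$. For $\rho$ in a compact set we have $\lambda(1-\lambda)\asymp\langle\zeta\rangle^{-1}$. Implicit differentiation then gives

$$\begin{gathered}|\lambda-1_{\zeta>0}|+|\partial_\rho\lambda|+\|\partial_\zeta V\|=O(\langle\zeta\rangle^{-1}),\\ 0<\partial_\zeta\lambda=O(\langle\zeta\rangle^{-2}),\qquad \|\partial_\rho V\|=O(1).\end{gathered}\tag{5}$$

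For a period $P>0$, set

$$\Gamma(\zeta)=\Bigl(\sum_{k\in\mathbf Z}\|\partial_\zeta V(1,\zeta+kP)\|_4^4\Bigr)^{1/4},\qquad \iota=\int_0^P\Gamma(\zeta)\,d\zeta .$$

Note that $\iota$ is at least the length $\ell_4$ of $(x,p,q)$, at $\rho=1$, over any $\zeta$-interval of length $P$.

### 3.2 Chains of cells

**Proposition 3.1.** *Fix a cell and a period $P$. Let $F$ be smooth on $[0,L]$, with $F(0)=0$ and $0<F'<\iota/(2\sqrt P)$. For all large $n$ there are strictly feasible programs with $n$ variables whose profiles, divided by $\sqrt n$, converge uniformly to $F$.*

*Proof.* Extend $F$ to $[-1,L+1]$ with the same bounds on $F'$. Put $\nu=F'/\iota$, and define $\alpha(\tau)\in(0,1/2)$ by $\alpha(1-\alpha)=P\nu^2$. The functions

$$X(\tau)=\exp\Bigl(-\int_0^\tau\alpha\Bigr),\qquad \Lambda(\tau)=e^{-\tau}/X(\tau)$$

are decreasing, and $X'\Lambda'=P\nu^2e^{-\tau}$. For a large integer $N$, let $\Phi(\sigma)=\sqrt N\int_{-1}^\sigma\nu$. For each integer $j\in[0,\Phi(L+1)]$, put

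$$\tau_j=\Phi^{-1}(j),\qquad \gamma_j=\frac{P\sqrt N\,\nu(\tau_j)}{|X'(\tau_j)|},\qquad g_j=\frac{e^{-\tau_j}\gamma_j}{N}=\frac{|\Lambda'(\tau_j)|}{\sqrt N\,\nu(\tau_j)} .$$

The program has $N$ variables constrained to a common value $\xi$, each with cost coefficient $\Lambda(L+1)$. For each $j$ it has a copy of the cell, with cost multiplied by $e^{-\tau_j}$ and with input

$$\zeta_j=\gamma_j\bigl(\xi-X(\tau_j)\bigr).$$

There are $N+O(\sqrt N)$ variables. Adding variables fixed at $1$, which do not affect the profile, we reach every large $n$ with $N/n\to1$. All estimates below are uniform in $\tau\in[0,L]$.

*Location of the trajectory.* At $t=e^\tau$, cell $j$ has parameter $\rho_j=e^{\tau-\tau_j}$. The remaining optimality condition is

$$\frac{e^{-\tau}}{\xi}=\Lambda(L+1)+\sum_jg_j\,\lambda(\rho_j,\zeta_j).\tag{6}$$

The left side decreases from $\infty$ to $0$ in $\xi$, and the right side is positive and increasing. So there is a unique solution, and the program is strictly feasible.

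For $\xi=X(\sigma)$, the number $\zeta_j$ has the sign and the order of magnitude of $j-\Phi(\sigma)$. By (5), the right side of (6) equals

$$\Lambda(L+1)+\sum_{\tau_j>\sigma}g_j+O(N^{-1/2}\log N)=\Lambda(\sigma)+o(1),$$

the sum being a Riemann sum for $\int_\sigma^{L+1}|\Lambda'|$. The left side equals $e^{\sigma-\tau}\Lambda(\sigma)$. Hence the solution is $\xi=X(\sigma)$ with $\sigma=\tau+o(1)$.

*Its velocity.* Differentiating (6) in $\tau$ gives

$$-\dot\xi\Bigl(\frac{e^{-\tau}}{\xi^2}+\sum_jg_j\gamma_j\,\partial_\zeta\lambda\Bigr)=\frac{e^{-\tau}}\xi+\sum_jg_j\rho_j\,\partial_\rho\lambda .$$

By (5), the first sum is positive and $O(1)$, and the second is $o(1)$. Therefore $-\dot\xi\asymp1$, and the phase $\varphi=\Phi(\sigma)$ has $\dot\varphi\asymp\sqrt N$.

*Its length.* Fix $R$. For $|j-\varphi|\le R$ we have

$$\rho_j=1+o(1),\qquad \zeta_j=P(j-\varphi)+o(1),\qquad \dot\zeta_j=-(P+o(1))\dot\varphi .$$

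The logarithmic velocity of cell $j$ is $\dot\zeta_j\,\partial_\zeta V+O(1)$. The $O(1)$ terms and the $N$ copies of $\xi$ change $\|u\|_4$ by $O(N^{1/4})$. The main terms with $|j-\varphi|>R$ contribute $O(R^{-3})\dot\varphi^4$ to its fourth power. Letting $N\to\infty$ and then $R\to\infty$, we obtain

$$\|u\|_4=\bigl(P\,\Gamma(-P\varphi)+o(1)\bigr)\dot\varphi .$$

The function $P\,\Gamma(-P\varphi)$ has period $1$ and mean $\iota$. The length of the trajectory over $[0,\tau]$ is therefore

$$\iota\,(\varphi(\tau)-\varphi(0))+o(\sqrt N)=\sqrt N\,(F(\tau)+o(1)).$$

Now apply (3). ∎

**Theorem 3.2.** (Limit shapes) *Fix $L>0$ and $F:[0,L]\to\mathbf R$. There are strictly feasible programs with $n$ variables, $n\to\infty$, whose profiles divided by $\sqrt n$ converge uniformly to $F$ if and only if (2) holds. Moreover, $3/8<\kappa^*\le1/2$.*

*Proof.* Necessity follows from Proposition 2.1.

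To bound $\kappa^*$ from below, take the empty cell and $P=16$. As $\zeta$ goes from $0$ to $8$, the variable $p$ grows from $2$ to $5+\sqrt{17}$. The variable $q$ does the same as $\zeta$ goes from $0$ to $-8$. So $\iota\ge2\log\frac{5+\sqrt{17}}2>3$, and Propositions 2.1 and 3.1 give $\kappa^*\ge\iota/8>3/8$.

For sufficiency, take segments with $\Delta\to\infty$ and $\ell_4/\sqrt\Delta\to2\kappa^*$, and put $\delta=\Delta^{-1/2}$. For $\rho=1$ and $\lambda\in[\delta,1-\delta]$, the input of the cell lies in $[-\sqrt\Delta,\Delta+\sqrt\Delta]$. With $P=\Delta+2\sqrt\Delta$, inequality (4) gives $\iota\ge\ell_4-2\Delta^{1/4}$. Thus $\liminf\iota/(2\sqrt P)\ge\kappa^*$.

By Proposition 3.1, every smooth $F$ with $F(0)=0$ and $0<F'<\kappa^*$ is a limit. These functions are dense among those satisfying (2), and a diagonal argument completes the proof. ∎

## 4 The Central Curve

### 4.1 Normal form

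For a basis $B$ of $A$, let $(x^B,s^B)$ be the basic solution, feasible or not. Put $r_e=x^B_e$ for $e\in B$ and $r_e=s^B_e$ for $e\notin B$.

We call $\mathcal L$ *nondegenerate* if these $n$ numbers are nonzero for every basis. We call it *generic* if they are algebraically independent over the field $\mathbf k$ generated by the entries of $A$. A change of basis acts on $r$ by an invertible $\mathbf k$-linear map. So genericity is independent of $B$ and implies nondegeneracy. For each $A$ it holds for almost all $(b,c)$.

Let $T=A_B^{-1}A_{B^c}$, and let $G_B$ be the bipartite graph whose edges are the pairs $\{i,j\}$ with $T_{ij}\ne0$. We call $A$ *indecomposable* if its matroid is connected. Equivalently, every $G_B$ is connected.

Assume nondegeneracy. Put $(y_e,z_e)=(x_e/r_e,\ r_es_e)$ for $e\in B$, and $(y_e,z_e)=(s_e/r_e,\ r_ex_e)$ otherwise. Then (1) becomes

$$y=\mathbf 1+Mz,\qquad y\circ z=\mu\mathbf 1,\qquad M_{ij}=-M_{ji}=-\frac{T_{ij}}{r_ir_j}\quad(i\in B,\ j\notin B),\tag{7}$$

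with all other entries of $M$ zero. Let $C$ be the complex affine curve defined by these equations.

Call $S$ *admissible* if $B\triangle S$ is a basis, or equivalently if $\det M_{SS}\neq0$. The corresponding basic solution is the *vertex* $v_S$ of $C$. At $v_S$, the support of $z$ is $S$ and that of $y$ is $S^c$. For an edge $\{i,j\}$, the vertex $v_{\{i,j\}}$ has $z_i=1/M_{ij}=-z_j$. Two vertices are *adjacent* if their bases differ by one exchange.

Write $z^S=\prod_{e\in S}z_e$. The Jacobian of (7) with respect to $z$ is

$$J=\sum_S\det M_{SS}\,z^Sy^{S^c}=y^{[n]}\sum_{S\text{ admissible}}\bigl(\operatorname{Pf}M_{SS}\;z^S\mu^{-|S|/2}\bigr)^2 .\tag{8}$$

The next lemma is essentially known; see [2, 3].

**Lemma 4.1.** *Let $\mathcal L$ be nondegenerate.*

(a) *The map $\mu:C\to\mathbf C$ is finite. Its zeros are the vertices, and they are simple.*

(b) *Every point of $C$ with real $\mu$ is real.*

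(c) *All coordinates are $O(|\mu|)$ at infinity.*

(d) *If $\mathcal L$ is generic, then $C$ is smooth and irreducible.*

*Proof.* (a) By nondegeneracy, $b$ lies in no proper subspace spanned by columns of $A$. Suppose $s$ is unbounded while $\mu$ is bounded. Along a subsequence, $s/\|s\|$ tends to a nonzero vector of $\operatorname{Im}A^{\mathsf T}$, and $x_e\to0$ on its support. The remaining columns then span a proper subspace containing $b$, a contradiction. The dual argument bounds $x$, so $\mu$ is finite.

At $\mu=0$, the support of $x$ is a spanning set of columns. Dually, the zero set of $s$ is independent. The first set is contained in the second, so both equal a basis. At such a point exactly one term of the first sum in (8) is nonzero.

(b) By (8), $J\ne0$ at all real points. The real sheets through the vertices therefore continue over the whole real axis without meeting. By (a), their number is the degree of $\mu$.

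(c) On each real sheet with $\mu\ge1$, orthogonality gives $x(\mu)^{\mathsf T}s(1)+x(1)^{\mathsf T}s(\mu)=n(\mu+1)$. All $2n$ products on the left are positive. By (b), these sheets reach every point at infinity.

(d) The part $\mu\neq0$ of $C$ is a generic fibre of a map $(x,\mu)\mapsto r$, defined over $\mathbf k$ on a torus. So it is smooth, and irreducible over $\mathbf k(r)$. The Galois group of $\mathbf k(r)$ permutes the components of $C$ transitively. It fixes the component through the smooth rational point $v_\emptyset$, so there is only one. ∎

From now on, **$\mathcal L$ is generic, $A$ is indecomposable, and $2\le m\le n-2$.**

**Lemma 4.2.** *Each of $K_P,K_D,K_{PD}$ generates the function field of $C$ over $\mathbf C(\mu)$.*

*Proof.* Near $v_\emptyset$ we have $z=\mu\mathbf 1-\mu^2M\mathbf 1+O(\mu^3)$. So the three functions, divided by $\mu^2$, take at $v_\emptyset$ the values $\sum_e(M\mathbf 1)_e^2$, with $e$ running over $B$, $B^c$ and $[n]$ respectively. As a rational function of $r$, each value has a double pole along every hyperplane $r_e=0$, because $G_B$ has no isolated node. It has no other poles.

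Suppose that a basis $B'\ne B$ gives the same value. By genericity the two rational functions agree. So the linear forms $r$ of $B$ and $B'$ agree up to order and scaling. Then $A_B^{-1}A_{B'}$ is a monomial matrix, and each column $j\in B'\setminus B$ of $T$ has a single nonzero entry, in a row $i\in B\setminus B'$. Dually, row $i$ has a single nonzero entry. Hence $\{i,j\}$ is a component of $G_B$, a contradiction.

Each function therefore separates the sheets of $\mu$ near $\mu=0$. ∎

### 4.2 Functions of linear growth

At a point at infinity of the smooth completion of $C$, define $\deg f$ by $|f|\asymp|\mu|^{\deg f}$. For $U\subset[n]$, put $d_U=\deg(J/y^{U^c})$. There is no cancellation in (8) on real sheets, so

$$d_U\ge\deg\bigl(z^Sy^{U\setminus S}\bigr)\quad\text{for every admissible }S\subset U.\tag{9}$$

Since $C$ is a smooth complete intersection, $d\mu/J$ is regular and nowhere zero on $C$. The form $y^{U^c}d\mu/(\mu J)$ thus has simple poles at the vertices $v_S$ with $S\subset U$, and no other poles on $C$. The residue theorem gives a statement of Cayley–Bacharach type.

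> **(R)** Let $f$ be regular on $C$, with $\deg f<d_U$ at every point at infinity. Then $f$ cannot be nonzero at exactly one of the vertices $v_S$, $S\subset U$.

**Lemma 4.3.** *Let $f$ be regular on $C$, with $f=O(|\mu|)$ and $f(v_\emptyset)=0$. Then $f$ is a linear combination of $\mu$ and the products $z_iz_j$, where $\{i,j\}$ runs over the edges with $f(v_{\{i,j\}})\ne0$.*

*Proof.* Subtract multiples of these products to obtain a function $f_0$ that vanishes at $v_S$ whenever $|S|\le2$. At each point at infinity, let $\delta\in[1,2]$ be the maximum of $1$ and the numbers $\deg(z_iz_j)$ over all edges. Then $\deg f_0\le\delta$.

The terms of (8) with $|S|\le 2$ give $d_U\ge\deg y^U+2(\delta-1)$. For admissible $U$, (9) gives $d_U\ge\deg z^U$. Averaging these bounds,

$$d_U\ge|U|/2+\delta-1 .$$

So (R) applies to $f_0$ for admissible $U$ with $|U|\ge4$. By induction on $|U|$, $f_0$ vanishes at every vertex.

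Hence $f_1=f_0/\mu$ is regular, with $\deg f_1\le\delta-1$. Now (R) applies to $f_1-f_1(v_\emptyset)$ for $|U|\ge2$, so this function also vanishes at every vertex.

Finally, $f_2=(f_1-f_1(v_\emptyset))/\mu$ is regular with $\deg f_2\le\delta-2\le0$, so it is constant. By (R) with $U=\emptyset$, it is zero. Thus $f_0$ is a constant multiple of $\mu$. ∎

## 5 Recovering the Program

Let $\tilde{\mathcal L}$ be a nondegenerate program of any size, with an indecomposable matrix. Suppose that its central curve is identified with $C$ by an isomorphism preserving $\mu$. Its variables are then regular functions on $C$, of linear growth by Lemma 4.1(c). Each vertex $v$ carries a basis $B(v)$ of $A$ and a basis $\tilde B(v)$ of $\tilde A$. Both assignments are bijections.

### 5.1 Adjacency

**Lemma 5.1.** *Vertices adjacent for $\mathcal L$ are adjacent for $\tilde{\mathcal L}$.*

*Proof.* Let the vertices be $v=v_\emptyset$ and $v'=v_{\{1,2\}}$, and put both programs in normal form at $v$. Since $d\mu/J$ and $d\mu/\tilde J$ are regular and nowhere zero, $\tilde J/J$ is a unit on $C$. We shall degenerate $C$ to a conic while keeping both programs real.

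*Step 1: a real deformation.* Let $\mathbf K$ be the algebraic closure of $\mathbf k(r)$ in $\mathbf C$. The divisor of $\tilde y_j$ lies over $\mu=0,\infty$, and $\tilde y_j(v)=1$. So $\tilde y_j$ and $\tilde z_j=\mu/\tilde y_j$ are defined over $\mathbf K$. So is $\tilde M$, whose nonzero entries are reciprocals of values of the $\tilde z_j$ at vertices.

By genericity, the substitution $r_e\mapsto r_e/\varepsilon$ for $e\ge3$ embeds $\mathbf k(r)$ in the field of real Puiseux series in $\varepsilon$. Extend it to an embedding of $\mathbf K$ in the complex Puiseux series, and apply it to all these objects.

Lemma 4.1(b) holds over every real closed field, by Tarski's transfer principle. Apply it to Puiseux series in $1/\mu$ with coefficients in the real Puiseux field. It shows that complex conjugation fixes every point at infinity of the deformed curve. Conjugation also fixes the vertices. So it preserves the divisor and the normalization of $\tilde y_j$. Thus $\tilde y_j$, $\tilde z_j$ and $\tilde M$ remain real. Their coefficients lie in $\mathbf R((\varpi))$ for some root $\varpi$ of $\varepsilon$.

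*Step 2: the limiting conic.* Let $\mathcal R$ be the $\mathbf R[[\varpi]]$-algebra defined by the deformed equations (7), and put $a=M_{12}$. Modulo $\varpi$, the equations are

$$z_1(1+az_2)=z_2(1-az_1)=\mu,\qquad z_e=\mu\quad(e\ge3).$$

They define a smooth conic with coordinate ring $\mathbf R[w,w^{-1}]$, where

$$z_1=\frac{1-w}{2a},\qquad z_2=\frac{1-w}{2aw},\qquad J=\frac{1+w^2}{2w}.$$

The vertices $v$ and $v'$ reduce to $w=1$ and $w=-1$.

By the Jacobian criterion, $\mathcal R$ has no $\varpi$-torsion. By Lemma 4.1(d), it is then a Noetherian domain. So each nonzero $f\in\mathcal R[1/\varpi]$ has a $\varpi$-order and a nonzero leading coefficient $\operatorname{in}f\in\mathbf R[w,w^{-1}]$, and $\operatorname{in}$ is multiplicative. Since $\tilde J/J$ is a unit, $\operatorname{in}\tilde J$ is a monomial times $1+w^2$.

*Step 3: counting roots.* In the expansion (8) of $\tilde J$, take a nonzero term $Q=\det\tilde M_{SS}\,\tilde z^S\tilde y^{S^c}$ of least order. Then $\tilde J/Q$ is $1$ plus a sum of squares of elements of nonnegative order. Hence $\operatorname{in}\tilde J/\operatorname{in}Q\ge1$ for real $w$, wherever it is defined.

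Letting $w\to0$ and $w\to\infty$, we see that the exponents occurring in $\operatorname{in}Q$ lie in an interval of length two. So $\operatorname{in}Q$ has at most two nonzero roots, counted with multiplicity.

For each $j\in\tilde B(v)\triangle\tilde B(v')$, we have $\tilde z_j(v)=0$ and $\tilde y_j(v')=0$. One of these two functions is a factor of $Q$, and it contributes a root $w=\pm1$. There are therefore at most two such indices. ∎

### 5.2 Bases

The next argument follows the reconstruction of a graph from its line graph [12] and of a matroid from its basis graph [6]. We know only that adjacency is preserved in one direction, and (R) supplies what is missing.

**Lemma 5.2.** *After relabeling the variables of $\tilde{\mathcal L}$, and possibly replacing it by its dual, $\tilde B(v)=B(v)$ for all vertices $v$.*

*Proof.* Put $\pi(S)=\tilde B(v_S)\triangle\tilde B(v_\emptyset)$. By Lemma 5.1, $\pi$ maps the edges of $G=G_B$ injectively to edges of the corresponding graph $\tilde G$. Edges that meet have images that meet, since their vertices are adjacent.

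We claim that disjoint edges $E_1,E_2$ have disjoint images. Suppose instead that $\pi(E_1)=\{j,p\}$ and $\pi(E_2)=\{j,q\}$, and let $U=E_1\cup E_2$. For any other nonempty admissible $S\subset U$, the vertex $v_S$ is adjacent to both $v_{E_1}$ and $v_{E_2}$. If $j\notin\pi(S)$, Lemma 5.1 forces $\pi(S)=\emptyset$ or $\pi(S)=\{p,q\}$. The first contradicts injectivity, and the second gives a triangle in the bipartite graph $\tilde G$.

So among the vertices $v_S$ with $S\subset U$, the function $\tilde y_j$ is nonzero only at $v_\emptyset$. Averaging (9) over $S=E_1,E_2$ gives $d_U\ge2$, which contradicts (R). This proves the claim, for any choice of base vertex.

In a connected triangle-free graph with at least two edges, the maximal sets of pairwise meeting edges are the stars of the nodes of degree at least two. Hence $\pi$ is induced on edges by an injection of nodes. Relabel so that $\pi(E)=E$ for every edge.

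We show that $\pi(S)=S$ by induction on $|S|$. Let $|S|\ge4$ and $e\in S$. Expand the nonzero determinant of $T_{S\cap B,\,S\setminus B}$ along an index other than $e$ on the same side as $e$, and then along $e$. This gives admissible sets $S\supset S'\supset S''$, each two elements smaller than the last, with $e\in S'\setminus S''$.

By the claim at $v_{S'}$ and the induction hypothesis, $\pi(S)\triangle S'$ is disjoint from $S'\setminus S''$. So $e\in\pi(S)$. Thus $S\subset\pi(S)$, and $|\pi(S)|\le|S'|+2$ gives equality.

Every index of $\tilde A$ lies in some basis and outside another, so the two index sets coincide. Finally, $G=\tilde G$ is connected and has only one bipartition. So $\tilde B(v_\emptyset)$ is $B$ or $B^c$, and in the second case we dualize. ∎

### 5.3 The data

**Theorem 5.3.** (Torelli theorem for the central curve) *Let $\mathcal L$ be generic, with $A$ indecomposable and $2\le m\le n-2$. Let $\tilde{\mathcal L}$ be nondegenerate, with an indecomposable matrix of any size. Up to a permutation of the variables and an interchange of primal and dual, every isomorphism of their central curves that preserves $\mu$ has the form*

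$$\tilde x=Dx,\qquad\tilde s=D^{-1}s,$$

*with $D$ real and diagonal. These maps carry the primal and dual affine spaces of $\mathcal L$ onto those of $\tilde{\mathcal L}$.*

*Proof.* Normalize as in Lemma 5.2, and fix an index $e$. Apply Lemma 4.3 to $\tilde x_e$ at a basis not containing $e$. Only edges through $e$ occur, and $\mu=x_es_e$. So $\tilde x_e=x_e\,g(s)$ with $g$ affine. In the same way, $\tilde s_e=s_e\,f(x)$ with $f$ affine. Therefore $f(x)g(s)=1$ on $C$.

Choose $B$ so that $G_B$ contains a cycle. This is possible: if $G_B$ is a tree, it is not a star, because $2\le m\le n-2$. It then contains a path with three edges, and pivoting on the middle edge creates a 4-cycle.

Up to reciprocal constant factors,

$$f=1+\sum_{j\notin B}p_jz_j,\qquad g=1+\sum_{i\in B}p_iz_i .$$

Evaluating $fg=1$ at $v_{\{i,j\}}$ gives $M_{ij}(p_i-p_j)=p_ip_j$ for every edge. By connectivity, the coefficients $p$ are either all zero or all nonzero.

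In the second case, $1/M_{ij}=1/p_j-1/p_i$ for every oriented edge. Summing around the cycle gives $\sum\pm r_ir_j/T_{ij}=0$. The monomials $r_ir_j$ here are distinct, so this contradicts genericity.

Thus $f$ and $g$ are constant, and evaluation at a vertex shows that they are real. The last assertion holds because a basic solution and its neighbors affinely span the primal space, and likewise the dual space. ∎

We call two programs *equivalent* if their affine spaces differ by a permutation, a positive diagonal scaling as above, and possibly duality.

**Theorem 5.4.** (Rigidity of the curvature) *Consider two strictly feasible generic programs whose matrices are indecomposable, of rank and corank at least two. Their sizes are not assumed equal. They are equivalent under either of the following conditions.*

(a) *One of the functions $K_P,K_D,K_{PD}$ of the first agrees with one of those of the second on an open interval. In particular, this holds if their profiles agree on an open interval.*

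(b) *For some fixed $\beta\in(0,1)$, the MTY-PC algorithm with exact centering produces the same sequence $\mu_0,\mu_1,\dots$ of normalized duality gaps on both.*

*Proof.* (a) Restriction to the central trajectories embeds both function fields in the field of meromorphic functions on the interval. By Lemma 4.2, the images coincide. By Lemma 4.1, each coordinate ring is the integral closure of $\mathbf C[\mu]$ in this field. So the curves are isomorphic over the $\mu$-line, by a map that matches the trajectories. Theorem 5.3 applies, and $D$ is positive because both trajectories are.

(b) The function $K_{PD}$ has no zero on the trajectory. Otherwise the tangent line at that point would satisfy (1), whereas $C$ is irreducible of degree greater than one over the $\mu$-line.

A predictor step of length $\alpha$ from the center at $\mu_k$ gives the products $\mu_k\bigl((1-\alpha)\mathbf 1+\alpha^2u\circ(\mathbf 1-u)\bigr)$. It stops at the boundary of the neighborhood $\|x\circ s-\mu\mathbf 1\|_2\le\beta\mu$. Hence

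$$\alpha^2K_{PD}(\mu_k)^{1/2}=\beta(1-\alpha),\qquad \mu_{k+1}=(1-\alpha)\mu_k .$$

The sequence is infinite and strictly decreasing, and it determines each $K_{PD}(\mu_k)$. The difference of the two functions $K_{PD}$ is algebraic and analytic on $(0,\infty)$, with infinitely many zeros. It vanishes identically, and (a) applies. ∎

## 6 Concluding discussion

The two theorems describe the plots of [7] at different resolutions. At the scale $\sqrt n$, a plot obeys only monotonicity and a universal slope bound. Known exactly, an arbitrarily short piece of it identifies the program within the generic class. Both statements apply to the same class: the profile on $[0,L]$ depends continuously on the data, so the programs of Section 3 can be perturbed to satisfy the hypotheses of Theorem 5.4.

Indecomposability cannot be omitted, since dualizing one summand of a direct sum leaves $K_{PD}$ unchanged. We have not excluded that a nongeneric program shares its profile with a generic one, and we claim no stability for the reconstruction. The exact value of $\kappa^*$ also remains open.

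## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, Vol. 2 (2018), pp. 140–178.

[2] D. Bayer and J. Lagarias: The nonlinear geometry of linear programming. II. *Transactions of the American Mathematical Society*, Vol. 314 (1989), pp. 527–581.

[3] J. A. De Loera, B. Sturmfels and C. Vinzant: The central curve in linear programming. *Foundations of Computational Mathematics*, Vol. 12 (2012), pp. 509–540.

[4] A. Deza, E. Nematollahi and T. Terlaky: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, Vol. 113 (2008), pp. 1–14.

[5] A. Greenbaum, V. Pták and Z. Strakoš: Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, Vol. 17 (1996), pp. 465–469.

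[6] C. A. Holzmann, P. G. Norton and M. D. Tobey: A graphical representation of matroids. *SIAM Journal on Applied Mathematics*, Vol. 25 (1973), pp. 618–627.

[7] S. Kakihara, A. Ohara and T. Tsuchiya: Information geometry and primal-dual interior-point algorithms. Manuscript, November 2009.

[8] R. D. C. Monteiro and T. Tsuchiya: A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, Vol. 115 (2008), pp. 105–149.

[9] M. Mut and T. Terlaky: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. *Optimization Online*, August 2014.

[10] Yu. Nesterov and M. J. Todd: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Foundations of Computational Mathematics*, Vol. 2 (2002), pp. 333–361.

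[11] G. Sonnevend, J. Stoer and G. Zhao: On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, Vol. 52 (1991), pp. 527–553.

[12] H. Whitney: Congruent graphs and the connectivity of graphs. *American Journal of Mathematics*, Vol. 54 (1932), pp. 150–168.
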